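# Relaxation Stability of Compact-Valued Lipschitzian Inclusions Is Generic with One Equality Constraint but Can Fail on an Open Set with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems with Lipschitzian data for autonomous, bounded, compact-valued differential inclusions in separable Banach spaces. The endpoint is subject to finitely many inequalities and equalities with right-hand side $c$. We show that relaxation preserves the optimal value for almost every $c$, for all such problems, exactly when there is at most one equality. In that case, for almost every $c$, nearly feasible arcs are $W^{1,1}$-close to feasible ones, and discrete approximations converge strongly to every intermediate local minimizer. If the space is also reflexive, then for almost every $c$ these minimizers satisfy the Euler-Lagrange and maximum conditions in normal form. For two or more equalities we construct a finite-dimensional $C^\infty$ problem with a relaxation gap at *every* $c$ in a cube. We also obtain, for each $n\ge4$, a time-dependent $C^\infty$ control system in $\mathbb R^n$ whose reachable set has Hausdorff dimension at most three, although its closure contains a ball.

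**Key words.** variational analysis, evolution and differential inclusions, relaxation stability, reachable sets, generic properties, discrete approximations, normal optimality conditions

**AMS subject classification.** 49J45, 49J53, 49K21, 49M25, 93B03

## 1 Introduction

This paper asks how often the endpoint constraints of a dynamic optimization problem are compatible with convexification of its dynamics. Let $X$ be a separable Banach space, let $x_0\in X$, and let $T:=[a,b]$. For $c\in\mathbb R^{m+r}$ consider the *Bolza problem* $(P_c)$:

$$\text{minimize}\quad J[x]:=\varphi_0(x(b))+\int_a^b\vartheta(x(t),\dot x(t))\,dt \tag{1.1}$$

over the trajectories of the *evolution inclusion*

$$\dot x(t)\in F(x(t))\ \text{ a.e. }t\in T,\qquad x(a)=x_0, \tag{1.2}$$

that satisfy the *endpoint constraints*

$$\varphi_i(x(b))\le c_i,\quad i=1,\dots,m, \tag{1.3}$$

$$\varphi_i(x(b))=c_i,\quad i=m+1,\dots,m+r. \tag{1.4}$$

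Convexification with respect to the velocity gives the relaxed problem $(R_c)$. Relaxed trajectories are uniform limits of ordinary ones, but the approximating arcs may violate (1.3) and (1.4). Thus the property of *relaxation stability*

$$\inf(P_c)=\inf(R_c) \tag{1.5}$$

can fail, and we then speak of a *relaxation gap*.

Our starting point is the work of Mordukhovich [14] on this problem. His convergence theorem for discrete approximations, and the Euler-Lagrange conditions derived from it, assume a local form of (1.5). His conditions without relaxation require further assumptions on $F$. In both cases the cost multiplier may vanish. It is therefore important to know whether gaps are exceptional. Since there are finitely many constraints, this can be measured by Lebesgue measure in the space of right-hand sides, whatever the dimension of $X$.

For inequalities alone the answer is classical. Clarke showed that calmness implies relaxation stability [4] and that problems with inequality constraints are calm for almost every right-hand side [5]. The second argument uses monotonicity of the value function, which is lost under equalities. A different line of research, begun by Warga [22], excludes gaps under normality assumptions; see Palladino and Vinter [16] and, for higher-order normality in impulsive problems, [15]. Such results do not say how large the set of gaps can be. Abnormality itself need not be rare, since Lerario, Rizzi, and Tiberio [12] have constructed a sub-Riemannian endpoint map with no regular values. In that setting, however, every point is reachable by piecewise constant controls. For problems with state constraints, Augier, Korda, and Rios-Zertuche construct gaps in [1] and list their genericity and structural stability as open questions in [2, Section 6].

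We show that the answer for (1.1)–(1.4) is determined by the *number of equalities*, under the boundedness, compactness, and Lipschitz assumptions of Section 2.

If $r\le1$, then (1.5) holds outside a null and meager set of right-hand sides that does not depend on the cost. We prove more: outside this set, every nearly feasible arc is close to a feasible one in the $W^{1,1}$-norm. This holds although the set of trajectories is in general not compact in that norm.

If $r\ge2$, then (1.5) can fail at *every point of a cube*. This happens for $C^\infty$ data in finite dimensions and linear constraint functions, with all the problems feasible. The construction borrows the idea of mapping through a tree from the singular surjections of Kaufman [10] and Bates [3]. The encoding of binary digits in independent variables goes back to Kupka [11]. The new point is a smooth finite-dimensional dynamics in which relaxed controls can follow an infinite branch of the tree, while every bang-bang control stops after finitely many edges.

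Section 2 contains the assumptions and preliminary facts. Section 3 proves generic stability for $r\le1$ and applies it to relaxation and discrete approximations. Section 4, which is independent of Section 3, constructs the open sets of gaps. Section 5 derives normal optimality conditions for almost every $c$ when $r\le1$ and $X$ is reflexive.

We write $\mathbb B$ for the closed unit ball, $\|\cdot\|_p$ for the norm of $L^p(T;X)$, "clco" for the closed convex hull, and $s^+:=\max\{s,0\}$. Products of Banach spaces carry the sum norm.

## 2 The Parametric Bolza Problem for Evolution Inclusions

Our *standing assumptions* are global versions of those in [14].

**(H1)** The sets $F(x)$ are nonempty and compact, and there are $\gamma,\ell>0$ such that $F(x)\subset\gamma\mathbb B$ and $F(x)\subset F(u)+\ell\|x-u\|\mathbb B$ for all $x,u\in X$.

**(H2)** The functions $\vartheta$ and $\varphi_0$ are Lipschitzian on $X\times X$ and $X$, respectively.

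**(H3)** The functions $\varphi_1,\dots,\varphi_{m+r}$ are Lipschitzian on $X$ with constant $\ell$.

For $w\in L^1(T;X)$ put $x_w(t):=x_0+\int_a^tw(s)\,ds$. A *trajectory* is an arc of this form satisfying (1.2). The set $\mathcal X$ of trajectories is a complete separable metric space under
$$d(x,x'):=\|\dot x-\dot x'\|_1,$$
and $J$ is bounded and Lipschitzian on it. Put $\Phi:=(\varphi_1,\dots,\varphi_{m+r})$ and
$$\nu_c(x):=\sum_{i=1}^m\big(\varphi_i(x(b))-c_i\big)^++\sum_{i=m+1}^{m+r}\big|\varphi_i(x(b))-c_i\big|.$$
The feasible set of $(P_c)$ is $\mathcal X(c):=\{x\in\mathcal X\mid\nu_c(x)=0\}$.

Let $\vartheta_F$ equal $\vartheta$ on $\operatorname{gph}F$ and $\infty$ elsewhere, and let $\widehat\vartheta_F$ be its biconjugate in the velocity variable. The *relaxed problem* $(R_c)$ is to minimize
$$\widehat J[x]:=\varphi_0(x(b))+\int_a^b\widehat\vartheta_F(x(t),\dot x(t))\,dt$$
subject to (1.3) and (1.4) over the *relaxed trajectories*, that is, the trajectories of (1.2) with $\operatorname{clco}F$ in place of $F$. We set $\inf\emptyset=\infty$.

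**Definition 2.1 (local minimizers).** *A feasible arc is an* INTERMEDIATE LOCAL MINIMIZER *if it is locally optimal with respect to $d$. It is a* STRONG LOCAL MINIMIZER *if it is locally optimal with respect to the uniform norm.*

Since velocities are bounded, the first notion agrees with that of [14, Definition 2.2] for every rank. We use the following two known facts; see [20, Theorem 3.4.2] for the first and [7], as stated in [14, Lemma 2.3], for the second.

**Lemma 2.2 (compactness and approximation).**

(i) *The set $\mathcal X$ is relatively compact in $C(T;X)$. In particular, one compact set $K\subset\gamma\mathbb B$ contains $F(x(t))$ for all $x\in\mathcal X$ and $t\in T$.*

(ii) *Every relaxed trajectory $x$ is the uniform limit of some $x_k\in\mathcal X$ with $\liminf_kJ[x_k]\le\widehat J[x]$.*

Part (i) of the next lemma is Filippov's estimate [9]. Part (ii) is a quantitative form of the arcwise connectedness of solution sets [18]. We include a short proof of both.

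**Lemma 2.3 (correcting and connecting trajectories).** *There is $\kappa\ge1$ with the following properties.*

(i) *For every $w\in L^1(T;X)$ there is $x\in\mathcal X$ with*
$$\|\dot x-w\|_1\le\kappa\int_a^b\operatorname{dist}\big(w(t);F(x_w(t))\big)\,dt.$$

(ii) *Any $x,x'\in\mathcal X$ are joined by a continuous path in $\mathcal X$ that stays within distance $\kappa d(x,x')$ of $x$.*

**Proof.** Use the equivalent norm $|w|:=\int_a^be^{-5\ell(t-a)}\|w(t)\|\,dt$. Fubini's theorem gives
$$\int_a^be^{-5\ell(t-a)}\,\ell\int_a^t\|w(s)\|\,ds\,dt\le\tfrac15|w|. \tag{2.1}$$
Put $w_0:=w$, and let $w_{n+1}(t)$ be a measurably chosen nearest point to $w_n(t)$ in $F(x_{w_n}(t))$. By (H1) and (2.1) we have $|w_{n+1}-w_n|\le\frac15|w_n-w_{n-1}|$ for $n\ge1$. Hence $w_n$ converges to the velocity of some $x\in\mathcal X$, and $|\dot x-w|\le\frac54|w_1-w|$. This proves (i).

For (ii) put $D:=|\dot x-\dot x'|$. Let $w$ equal $\dot x$ up to some instant and $\dot x'$ afterwards, the instant being chosen so that $|w-\dot x|=|w-\dot x'|=D/2$. Then
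$$\operatorname{dist}\big(w(t);F(x_w(t))\big)\le\ell\int_a^t\|\dot x-\dot x'\|\,ds,$$
so $|w_1-w|\le D/5$. The construction above gives a trajectory whose velocity is within $3D/4$ of both $\dot x$ and $\dot x'$.

Repeating this step, we assign trajectories to the dyadic points of $[0,1]$ so that neighbors of order $n$ are at weighted distance at most $(3/4)^nD$. The assignment is uniformly continuous. It extends to a path that stays within weighted distance $3D$ of $x$. Thus $\kappa:=3e^{5\ell(b-a)}$ serves in both parts. $\triangle$

## 3 Generic Stability of Relaxation and Discrete Approximations

**Definition 3.1 (stable right-hand sides).** *A vector $c\in\mathbb R^{m+r}$ is* STABLE *if every sequence $x_k\in\mathcal X$ with $\nu_c(x_k)\to0$ satisfies $\operatorname{dist}(x_k;\mathcal X(c))\to0$ in the metric $d$. In particular, $\mathcal X(c)\ne\emptyset$ whenever such a sequence exists.*

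A rapidly oscillating sequence of trajectories has no $d$-convergent subsequence. The next lemma substitutes for compactness. It sorts oscillating sequences into countably many classes, and within a class one sequence can be made to imitate another by rearranging velocities in time.

**Lemma 3.2 (countable classification of oscillations).** *For every $\varepsilon>0$ there is a countable family $\mathcal E_\varepsilon$ of nonempty compact subsets of $X$ with the following property. Each sequence in $\mathcal X$ has a subsequence $\{x_k\}$ and a set $E\in\mathcal E_\varepsilon$ such that:*

(a) *$x_k(b)$ converges to a point of $E$;*

(b) *for every $e\in E$ there are $\widetilde x_k\in\mathcal X$ with $d(\widetilde x_k,x_k)<\varepsilon$ and $\widetilde x_k(b)\to e$.*

**Proof.** Choose $\eta>0$ with $\eta(b-a+2\gamma)=\varepsilon/2$. Partition $K$ into Borel sets $K_1,\dots,K_q$ of diameter at most $\eta$. For $x\in\mathcal X$ let $\chi_x(t)\in\mathbb R^q$ have the components $1_{K_i}(\dot x(t))$, and give $\mathbb R^q$ the sum norm.

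Say that a sequence $\{x_k\}$ has *profile* $\theta$ and *terminal point* $e$ if $\chi_{x_k}\to\theta$ weakly in $L^2(T;\mathbb R^q)$ and $x_k(b)\to e$. By Lemma 2.2(i), every sequence has a subsequence with a profile and a terminal point.

Cover $L^1(T;\mathbb R^q)$ by countably many sets $\Theta_j$ of diameter at most $\eta$. Let $E_j$ be the closure of the set of terminal points of sequences with profile in $\Theta_j$. The nonempty sets $E_j$ are compact, and we take them as $\mathcal E_\varepsilon$.

Let $\{x_k\}$ have a terminal point and a profile $\theta\in\Theta_j$. Then (a) holds for $E_j$. Assertion (b) says that
$$\operatorname{dist}(e;A_k)\to0,\quad\text{where}\quad A_k:=\{x(b)\mid x\in\mathcal X,\ d(x,x_k)<\varepsilon\}. \tag{3.1}$$
The points $e$ satisfying (3.1) form a closed set. We may therefore suppose that $e$ is the terminal point of a sequence $\{x_k'\}$ with profile $\theta'\in\Theta_j$.

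Divide $T$ into intervals $I$ of equal length $h$, and fix $k$. For each $I$ and $i$ consider the two sets
$$\{t\in I\mid\dot x_k(t)\in K_i\},\qquad\{t\in I\mid\dot x'_k(t)\in K_i\}.$$
Choose in each a subset whose measure is the smaller of their two measures. Map the first subset onto the second in a measure-preserving way, up to null sets. The unmatched parts of $I$ also have equal measure, and we match them in the same way. This produces a measure-preserving map $\pi:T\to T$ that preserves every $I$. Put $w_k:=\dot x_k'\circ\pi$.

The values $w_k(t)$ and $\dot x_k(t)$ lie in the same set $K_i$ outside a set of measure at most
$$\sum_I\Big\|\int_I(\chi_{x_k}-\chi_{x'_k})\,dt\Big\|\ \longrightarrow\ \sum_I\Big\|\int_I(\theta-\theta')\,dt\Big\|\le\eta.$$
Consequently $\limsup_k\|w_k-\dot x_k\|_1\le\varepsilon/2$.

On the other hand, $x_{w_k}$ and $x_k'$ agree at the endpoints of all the intervals $I$. Hence $\|x_{w_k}(t)-x_k'(\pi(t))\|\le2\gamma h$, which gives
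$$\operatorname{dist}\big(w_k(t);F(x_{w_k}(t))\big)\le2\ell\gamma h\quad\text{a.e.}$$
Lemma 2.3(i) provides $\widetilde x_k\in\mathcal X$ with $\|\dot{\widetilde x}_k-w_k\|_1\le Ch$, where $C:=2\kappa\ell\gamma(b-a)$. In particular, $\|\widetilde x_k(b)-x_k'(b)\|\le Ch$.

If $Ch<\varepsilon/2$, then $\widetilde x_k(b)\in A_k$ for large $k$, and so $\limsup_k\operatorname{dist}(e;A_k)\le Ch$. Letting $h\downarrow0$ proves (3.1). $\triangle$

**Theorem 3.3 (generic stability with at most one equality).** *Assume* (H1) *and* (H3), *and let $r\le1$. Then the unstable vectors $c\in\mathbb R^{m+r}$ form a Lebesgue null and meager set. This set is at most countable if $m+r=1$.*

**Proof.** Let $\mathcal E:=\bigcup_n\mathcal E_{1/n}$. We attach exceptional sets to each $E\in\mathcal E$.

If $m\ge1$, let $\mathbf 1\in\mathbb R^{m+r}$ have ones in the first $m$ places and zeros elsewhere, and put
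$$U_E:=\Phi(E)+\big(\mathbb R^m_+\times\{0\}\big),\qquad N_E:=U_E\setminus\bigcup_{n\ge1}\big(U_E+\tfrac1n\mathbf 1\big).$$
The Borel set $N_E$ meets each line parallel to $\mathbf 1$ at most once, so it is null. It lies in the boundary of the closed set $U_E$, so it is nowhere dense.

If $r=1$, we also exclude the two hyperplanes
$$c_{m+1}=\min_E\varphi_{m+1},\qquad c_{m+1}=\max_E\varphi_{m+1}. \tag{3.2}$$
The union of all these sets over $E\in\mathcal E$ has the size asserted. We show that every $c$ outside it is stable.

Let $\nu_c(x_k)\to0$ and $\varepsilon=1/n$. It suffices to find a subsequence along which $\operatorname{dist}(x_k;\mathcal X(c))\le2\varepsilon$, because the same argument applies to every subsequence and every $n$.

Take a subsequence and a set $E\in\mathcal E_\varepsilon$ from Lemma 3.2. If $m\ge1$, then $c\in U_E\setminus N_E$. If $m=0$, then $c\in\Phi(E)$. In either case there is $c'\in\Phi(E)$ such that $c_i'<c_i$ for $i\le m$, and $c'_{m+1}=c_{m+1}$ when $r=1$. By (b) there are $x_k'\in\mathcal X$ with
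$$d(x_k',x_k)<\varepsilon,\qquad\Phi(x_k'(b))\to c'.$$
If $r=0$, these arcs are feasible for large $k$, and we are done.

Let $r=1$. Choose $\varepsilon'=1/n'$ so small that
$$(1+2\kappa)\varepsilon'<\varepsilon\quad\text{and}\quad\ell(1+2\kappa)\varepsilon'<c_i-c_i'\ \text{ for }i\le m. \tag{3.3}$$
Apply Lemma 3.2 to $\{x_k'\}$ and $\varepsilon'$, obtaining a further subsequence and a set $E'$. The number $c_{m+1}$ belongs to $\varphi_{m+1}(E')$. It is neither the minimum nor the maximum of this set, since the hyperplanes (3.2) were excluded. For large $k$ there are therefore $x_k^\pm\in\mathcal X$ within $\varepsilon'$ of $x_k'$ such that
$$\varphi_{m+1}(x_k^-(b))<c_{m+1}<\varphi_{m+1}(x_k^+(b)).$$
Join them by the path of Lemma 2.3(ii). Some arc $x_k''$ on this path satisfies (1.4), and $d(x_k'',x_k')\le(1+2\kappa)\varepsilon'$. By (3.3) it also satisfies (1.3) for large $k$, and $d(x_k'',x_k)<2\varepsilon$. $\triangle$

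Stability does not involve the cost. Thus, for $r\le1$, the next two results hold for all costs outside one null and meager set.

**Corollary 3.4 (relaxation stability).** *Assume* (H1)–(H3), *and let $c$ be stable. Then $\inf(P_c)=\inf(R_c)$. Moreover, every strong local minimizer of $(P_c)$ is a strong local minimizer of $(R_c)$ with the same cost.*

**Proof.** Let $x$ be feasible for $(R_c)$. The arcs $x_k$ of Lemma 2.2(ii) satisfy $\nu_c(x_k)\to0$. Stability gives $x_k'\in\mathcal X(c)$ with $d(x_k,x_k')\to0$. Then $x_k'\to x$ uniformly and $\liminf_kJ[x_k']\le\widehat J[x]$. Both assertions follow, since $\widehat J\le J$ on $\mathcal X$. $\triangle$

We recall the discrete problems of [14, Section 3]. Let $\bar x$ be an intermediate local minimizer of $(P_c)$. Choose $\epsilon>0$ so that $\bar x$ is optimal among the feasible arcs with $\|x-\bar x\|_\infty<\epsilon$ and $\|\dot x-\dot{\bar x}\|_2^2<\epsilon$. Put $h_N:=(b-a)/N$ and $t_j:=a+jh_N$. An *Euler polygon* starts at $x_0$ and has a constant velocity $v_j\in F(x(t_j))$ on each interval $[t_j,t_{j+1})$.

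By [14, Lemma 3.1] there are Euler polygons $\widehat x_N\to\bar x$ in $W^{1,2}$. Put $\eta_N:=\max_j\|\widehat x_N(t_j)-\bar x(t_j)\|$. Problem $(P_{c,N})$ is to minimize
$$J_N[x]:=\varphi_0(x(b))+h_N\sum_{j=0}^{N-1}\vartheta(x(t_j),v_j)+\|\dot x-\dot{\bar x}\|_2^2$$
over the Euler polygons that violate each endpoint constraint by at most $\ell\eta_N$ and satisfy
$$\max_j\|x(t_j)-\bar x(t_j)\|\le\epsilon/2,\qquad\|\dot x-\dot{\bar x}\|_2^2\le\epsilon/2.$$
For large $N$ the polygon $\widehat x_N$ is feasible, and optimal solutions exist by compactness. Their convergence is proved in [14, Theorem 3.2] for minimizers that are locally stable under relaxation, when $X$ and $X^*$ are Asplund. At a stable right-hand side neither assumption is needed.

**Corollary 3.5 (strong convergence with no relaxation).** *Assume* (H1)–(H3), *let $c$ be stable, and let $\bar x$ be an intermediate local minimizer of $(P_c)$. Then any optimal solutions $\bar x_N$ of $(P_{c,N})$ converge to $\bar x$ in $W^{1,2}(T;X)$.*

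**Proof.** We have $\operatorname{dist}(\dot{\bar x}_N(t);F(\bar x_N(t)))\le\ell\gamma h_N$. Lemma 2.3(i) and stability give $x_N'\in\mathcal X(c)$ with $\|\dot x_N'-\dot{\bar x}_N\|_1\to0$. The same convergence holds in $L^2$ because velocities are bounded. Thus $J[x_N']\ge J[\bar x]$ for large $N$, and
$$J[\bar x]+\|\dot{\bar x}_N-\dot{\bar x}\|_2^2-o(1)\le J_N[\bar x_N]\le J_N[\widehat x_N]=J[\bar x]+o(1).$$
This proves the assertion. $\triangle$

## 4 Open Sets of Relaxation Gaps

Fix $r\ge2$. We construct a system with a scalar control and states $s,y\in\mathbb R$ and $z\in\mathbb R^r$. It runs through infinitely many stages. At each stage the sign of $s$ selects one binary digit of $z$. An ambiguous selection increases $y$, and any positive value of $y$ freezes $z$ from some stage on.

For $k\ge1$ put
$$\delta_k:=\frac1{k(k+1)},\qquad t_1:=1,\qquad t_{k+1}:=t_k+10\delta_k,\qquad t^{(k)}:=\frac{t-t_k}{\delta_k}.$$
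Then $t_k\uparrow11$. We call $[t_k,t_{k+1}]$ *stage* $k$; on it the local time $t^{(k)}$ runs over $[0,10]$. Define thresholds and steps by
$$\mu_k:=e^{-\sqrt k}\quad(k\ge0),\qquad\xi_k:=2^{-j}e_i\quad\text{for }k=(j-1)r+i,\ \ j\ge1,\ \ 1\le i\le r,$$
where $e_1,\dots,e_r$ is the standard basis. The sums $\sum_k\pm\xi_k$ fill the cube $Q:=[-1,1]^r$. Put
$$\Gamma_k:=\Big\{\sum_{j<k}\sigma_j\xi_j+\sigma\xi_k\ \Big|\ \sigma_j=\pm1,\ |\sigma|\le1\Big\},\qquad\Gamma:=\bigcup_{k\ge1}\Gamma_k.$$
The set $\Gamma$ is a countable union of segments, so it has Hausdorff dimension one.

Choose $C^\infty$ functions on $\mathbb R$ as follows:

- $\alpha\ge0$ has compact support in $(0,1)$ and integral one;
- $0\le\beta\le1$ has support in $(3,7)$ and equals one on $[4,6]$;
- $0\le\rho\le1$ has support in $(-3,3)$ and equals one on $[-2,2]$;
- $|\psi|\le1$, and $\psi(s)=\operatorname{sign}s$ for $|s|\ge1$;
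- $0\le\chi\le1$ equals one on $(-\infty,0]$ and zero on $[1,\infty)$.

Define
$$g(t,s):=\alpha(t)\frac{s^2}{1+s^2}+\sum_{k\ge1}\frac{\mu_k}{\delta_k}\,\beta\big(t^{(k)}\big)\,\rho\Big(\frac s{\delta_k}\Big), \tag{4.1}$$

$$h(t,s,y):=\sum_{k\ge1}\frac{\xi_k}{\delta_k}\,\alpha\big(t^{(k)}-4\big)\,\psi\Big(\frac s{\delta_k}\Big)\,\chi\Big(\frac{y-\mu_k}{\mu_{k-1}-\mu_k}\Big). \tag{4.2}$$

We have $\|\xi_k\|\le2^{-k/r}$ and $\mu_{k-1}-\mu_k\ge\mu_k/(2\sqrt k)$. For each fixed $j$, the $C^j$-norms of the $k$th terms of the two series are therefore
$$O\big(k^{2j+2}e^{-\sqrt k}\big)\quad\text{and}\quad O\big(k^{2j+2}e^{j\sqrt k}\,2^{-k/r}\big).$$
Both bounds are summable in $k$. Hence $g$ and $h$ are of class $C^\infty$, including at $t=11$, and are bounded together with each of their derivatives. Both vanish for $t\ge11$. Consider the system
$$\dot s=u,\qquad\dot y=g(t,s),\qquad\dot z=h(t,s,y),\qquad(s,y,z)(0)=0. \tag{4.3}$$

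**Lemma 4.1 (endpoints of the model system).** *Consider* (4.3) *on $[0,11]$ with measurable controls $|u|\le1$.*

(i) *If $y(11)>0$, then there is $k\ge1$ such that $z(11)\in\Gamma_k$ and $y(11)\ge\mu_k$.*

(ii) *If $y(11)=0$, then $u=0$ a.e. on the set $\{t\mid\alpha(t)>0\}$.*

(iii) *For every $c\in Q$ there is a control with $u=0$ on $[0,1]$ and $|u|=1$ a.e. on $[1,11]$ such that $(s,y,z)(11)=(0,0,c)$.*

(iv) *Each point of $\mathbb R^r$ belongs to only finitely many sets $\Gamma_k$.*

**Proof.** The function $y$ is nonnegative and nondecreasing. The state $z$ is constant on $[0,1]$, and its increment during stage $k$ belongs to $[-1,1]\xi_k$.

(i) Let $k\ge1$ be the first index with $y(t_{k+1})\ge\mu_k$. It exists because $y(t_{k+1})\to y(11)>0$ and $\mu_k\to0$. During any stage $j>k$ we have $y\ge\mu_{j-1}$. The last factor in the $j$th term of (4.2) then vanishes, and $z$ does not move.

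During a stage $j<k$ we have $y<\mu_j$, so that factor equals one. Suppose that $|s(t)|\le\delta_j$ at some $t$ with $t^{(j)}\in[4,5]$. On $[t,t+\delta_j]$ we then have $|s|\le2\delta_j$, and the local time lies in $[4,6]$. By (4.1), $y$ increases on this interval by at least $\mu_j$, a contradiction. Thus $|s|>\delta_j$ while $t^{(j)}\in[4,5]$, and $s$ has constant sign there. The increment of $z$ is exactly $\pm\xi_j$. It follows that $z(11)\in\Gamma_k$.

(ii) The first term in (4.1) forces $s=0$ on the open set $\{\alpha>0\}$. Hence $u=\dot s=0$ a.e. on this set.

(iii) Write $c=\sum_k\sigma_k\xi_k$ with $\sigma_k=\pm1$. Use $u=0$ on $[0,1]$. Use $u=\sigma_k$ on the first half of stage $k$ and $u=-\sigma_k$ on its second half. During this stage
$$s(t)=\sigma_k\delta_k\min\{t^{(k)},10-t^{(k)}\},$$
so $\sigma_ks\ge3\delta_k$ whenever $t^{(k)}\in[3,7]$. Hence $y\equiv0$, and $z$ moves by $\sigma_k\xi_k$.

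(iv) Let $c\in\Gamma_k$ with $k>r$. Since $r\ge2$, there is a coordinate direction $e_i$ not parallel to $\xi_k$. Then $c_i=\sum_{j=1}^p\pm2^{-j}$ for some $p\ge\lfloor(k-1)/r\rfloor\ge1$. Such a sum is an odd multiple of $2^{-p}$, so $c_i$ determines $p$. The $r$ coordinates of $c$ therefore bound $k$. $\triangle$

**Theorem 4.2 (a gap at every right-hand side in a cube).** *For each $r\ge2$ there is a problem* (1.1)–(1.4) *in $X=\mathbb R^{r+3}$, satisfying* (H1)–(H3), *with $m=0$ and the following properties. The functions $\varphi_i$ are linear, $\vartheta$ is of class $C^\infty$, and $F(x)$ consists of the values of three $C^\infty$ vector fields. Moreover:*

(i) *$\min(R_c)=0<\inf(P_c)\le1$ for every $c\in[-1,1]^r$;*

(ii) *$\min(P_c)=1$ for all $c\in[-1,1]^r$ outside a set of Hausdorff dimension one.*

**Proof.** Add a clock variable $\tau$ and write $x=(\tau,s,y,z)$. Put $T:=[0,11]$, $x_0:=0$, and
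$$F(x):=\big\{\big(1,u,g(\tau,s),h(\tau,s,y)\big)\ \big|\ u\in\{-1,0,1\}\big\}.$$
Impose the constraint $z(11)=c$, and minimize
$$J[x]:=y(11)+\int_0^{11}\alpha(\tau)\cos^2\Big(\frac{\pi\dot s}2\Big)dt. \tag{4.4}$$
The integrand is nonnegative and vanishes for $u=\pm1$. Therefore $\widehat\vartheta_F(x,\cdot)=0$ on $\operatorname{clco}F(x)$, and $\widehat J[x]=y(11)\ge0$.

Let $c\in Q$. The arc of Lemma 4.1(iii) is feasible for $(P_c)$ and has $J=1$ and $\widehat J=0$. Thus $\min(R_c)=0$ and $\inf(P_c)\le1$.

Now take any feasible arc of $(P_c)$. If $y(11)=0$, then $J=1$ by Lemma 4.1(ii). If $y(11)>0$, then $J\ge\mu_k$ for some $k$ with $c\in\Gamma_k$, by Lemma 4.1(i). There are only finitely many such $k$ by Lemma 4.1(iv), so $\inf(P_c)>0$. If $c\notin\Gamma$, the second case cannot occur, and every feasible arc has cost one. $\triangle$

Inactive inequalities may be added to this example. Together with Theorem 3.3 and Corollary 3.4, this gives the announced criterion.

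**Corollary 4.3 (exact range of generic relaxation stability).** *Fix $m,r\ge0$ with $m+r\ge1$. The following are equivalent:*

(a) *$r\le1$;*

(b) *for all data satisfying* (H1)–(H3) *in a separable Banach space,* (1.5) *holds for almost every $c\in\mathbb R^{m+r}$;*

(c) *for all such data with $\dim X<\infty$,* (1.5) *holds on a dense subset of $\mathbb R^{m+r}$.*

In Theorem 4.2 the states $s$ and $y$ are unconstrained. We next show that the phenomenon persists when the whole endpoint is prescribed.

**Theorem 4.4 (thin reachable sets with solid closure).** *For each $n\ge4$ there are a $C^\infty$ mapping $f:\mathbb R\times\mathbb R^n\to\mathbb R^n$, bounded together with each of its derivatives, and a nonempty open set $O\subset\mathbb R^n$ such that the system*
$$\dot x=f(t,x)+ue_1,\qquad x(0)=0,\qquad t\in[0,12], \tag{4.5}$$
*has the following properties.*

(i) *The set $\mathcal R$ of endpoints $x(12)$ produced by measurable controls $u\in\{-1,1\}$ has Hausdorff dimension at most three, while its closure contains $O$.*

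(ii) *For controls $u\in\{-1,0,1\}$ and a suitable $C^\infty$ running cost, the problem with fixed endpoint $x(12)=c$ is feasible and has a relaxation gap for every $c\in O$. The gap equals one for almost every $c\in O$.*

**Proof.** Take $r=n-2$ and $x=(s,y,z)$. In (4.3) replace the equation for $y$ by
$$\dot y=g(t,s)+\alpha(t-11)\,s\,\rho(s/6).$$
Nothing changes on $[0,11]$. Since $|s|\le12$ along trajectories, on $[11,12]$ the system is
$$\dot s=u,\qquad\dot y=\alpha(t-11)s,\qquad\dot z=0.$$
Starting from $s(11)=y(11)=0$, we obtain
$$(s,y)(12)=\int_{11}^{12}\big(1,A(t)\big)u(t)\,dt,\qquad A(t):=\int_t^{12}\alpha(\tau-11)\,d\tau.$$
The functions $1$ and $A$ are linearly independent. Hence the controls $|u|\le1$ produce a symmetric convex set containing an open disk $D$ about the origin. By Lyapunov's convexity theorem, the controls $u=\pm1$ produce the same set. Put $O:=D\times\operatorname{int}Q$.

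By Lemma 4.1(iii), every point of $O$ is reached by a control with values in $\{-1,0,1\}$. Lemma 2.2(ii), applied after adding a clock, gives $O\subset\operatorname{cl}\mathcal R$. If instead $u=\pm1$ throughout, then $y(11)>0$ by Lemma 4.1(ii), and $z(12)=z(11)\in\Gamma$ by Lemma 4.1(i). Thus $\mathcal R\subset\mathbb R^2\times\Gamma$, which lies in countably many three-dimensional affine subspaces. This proves (i).

For (ii) use the running cost $g(t,s)+\alpha(t)\cos^2(\pi u/2)$. Its integral over $[0,12]$ equals (4.4). The proof of Theorem 4.2 now applies to every $c\in O$, with exceptional set $\mathbb R^2\times\Gamma$. $\triangle$

Perturbing the endpoint functions does not remove this effect. Use the controls $u=\pm1$ and the constraint $\Phi(x(12))=c$, where $\Phi:\mathbb R^n\to\mathbb R^n$ is any Lipschitzian mapping sufficiently close to the identity in the uniform norm. Then $\Phi(\mathcal R)$ is null, while $\Phi(O)$ contains a ball by Brouwer's theorem. For almost every $c$ in that ball, the relaxed problem is feasible and the original one is not.

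The construction uses flat cutoff functions. We make no claim about real-analytic data or about fixed endpoints in dimensions two and three.

## 5 Normal Euler-Lagrange and Maximum Conditions with No Relaxation

We return to $r\le1$ and show that the cost multiplier can be taken equal to one for almost every $c$. The first step replaces the constraints by a penalty with a *fixed* weight, at the price of moving the minimizer slightly. The inequalities are treated by Clarke's monotonicity argument [5]. For the equality we confine approximate minimizers between two nearby level sets.

**Lemma 5.1 (bounded penalties).** *Assume* (H1)–(H3), *and let $r\le1$. For almost every $c$, each intermediate local minimizer $\bar x$ of $(P_c)$ has the following property. There are $M>0$, positive numbers $\varepsilon_k\to0$, and trajectories $x_k\to\bar x$ such that $x_k$ is a local minimizer on $\mathcal X$ of*
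$$J+M\nu_c+\varepsilon_kd(\cdot,x_k).$$

**Proof.** Fix a countable base $\mathcal B$ of open sets in $\mathcal X$. Let $G_c$ denote the first sum in the definition of $\nu_c$.

*Step 1: the inequalities.* For $B\in\mathcal B$ put $V_B(c):=\inf\{J[x]\mid x\in B\cap\mathcal X(c)\}$. Its strict sublevel sets are projections of Borel sets in a Polish space, so $V_B$ is Lebesgue measurable.

If $m\ge1$, then $V_B$ is bounded below and nonincreasing in the direction $\mathbf 1$. Lebesgue's theorem on monotone functions and Fubini's theorem show that, for almost every $c$ with $V_B(c)<\infty$,
$$\sup_{s>0}\frac{V_B(c)-V_B(c+s\mathbf 1)}s<\infty. \tag{5.1}$$
This condition is measurable because rational $s$ suffice. Discard the exceptional vectors for all $B\in\mathcal B$.

Given $\bar x$, choose $B\in\mathcal B$ containing it with $J[\bar x]=V_B(c)$. If $x\in B$ satisfies (1.4), then $x\in\mathcal X(c+G_c(x)\mathbf 1)$. Hence (5.1) gives $L\in\mathbb N$ such that
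$$J[x]+LG_c(x)\ge J[\bar x]\quad\text{for all }x\in B\text{ satisfying (1.4)}. \tag{5.2}$$
For $m=0$ this is immediate. If $r=0$, take $x_k=\bar x$ and $M=L$.

*Step 2: the equality.* Let $r=1$, write $c=(\hat c,\beta)$, and put $H(x):=\varphi_{m+1}(x(b))$. For each $B\in\mathcal B$ and $L\in\mathbb N$ define
$$W(\hat c,\beta):=\inf\{J[x]+LG_c(x)\mid x\in B,\ H(x)=\beta\}.$$
By Lemma 2.3(ii), the path components of an open subset of $\mathcal X$ are open, and so there are countably many. The image of such a set under $H$ is thus a countable union of intervals. It follows that $W$ is Borel in $\beta$. In $\hat c$ it is either Lipschitzian or identically infinite. Therefore $W$ is Borel.

Let $Z^\pm$ be the set of points where $W$ is finite and
$$\lim_{s\downarrow0}\frac{W(\hat c,\beta\pm s)-W(\hat c,\beta)}s=-\infty.$$
These sets are coanalytic, hence measurable. Their sections for fixed $\hat c$ are null by a classical fact on one-sided derivatives [17, Chapter IX], whose proof is short. A section of $Z^+$ is a countable union of sets on each of which $W(\hat c,\cdot)$ is bounded and decreasing. Such a restriction extends to a monotone function on $\mathbb R$, which has a finite derivative almost everywhere. All but countably many points of a subset of $\mathbb R$ are its accumulation points from the right. So each of these sets is null. The case of $Z^-$ is symmetric.

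Discard $Z^\pm$ for all $B$ and $L$. Also discard the countably many values of $\beta$ that are unstable, by Theorem 3.3, for the single constraint $H=\beta$.

*Step 3: confinement.* Take $B$ and $L$ from (5.2), so that $W(c)=J[\bar x]$. By Step 2 there are $M\ge L$ and $s_k^\pm\downarrow0$ with
$$W(\hat c,\beta\pm s_k^\pm)+Ms_k^\pm>J[\bar x]. \tag{5.3}$$
Put $P:=J+M\nu_c$. Choose $\rho>0$ so that $B$ contains the ball of radius $2\rho$ about $\bar x$, and define the closed sets
$$S_k:=\{x\in\mathcal X\mid d(x,\bar x)\le\rho,\ \ \beta-s_k^-\le H(x)\le\beta+s_k^+\}.$$
By stability of $\beta$, any sequence of points of $S_k$ is at distance $o(1)$ from $B\cap\{H=\beta\}$. Hence (5.2) gives $\inf_{S_k}P\to P[\bar x]$.

Ekeland's variational principle [8] now provides $\varepsilon_k\to0$ and $x_k\in S_k$ such that $d(x_k,\bar x)\le\varepsilon_k$, $P[x_k]\le P[\bar x]$, and $x_k$ minimizes $P+\varepsilon_kd(\cdot,x_k)$ on $S_k$. By (5.3), $H(x_k)$ differs from both $\beta-s_k^-$ and $\beta+s_k^+$. Thus $x_k$ is an interior point of $S_k$ for large $k$. $\triangle$

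We recall the generalized differential constructions of [13]. A functional $x^*$ is an *$\varepsilon$-subgradient* of $f$ at $x$ if
$$\liminf_{u\to x}\frac{f(u)-f(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon.$$
The *limiting subdifferential* $\partial f(\bar x)$ consists of the weak$^*$ sequential limits of $\varepsilon_k$-subgradients at points $x_k$, where $\varepsilon_k\to0$, $x_k\to\bar x$, and $f(x_k)\to f(\bar x)$. The *normal cone* $N(\cdot;\Omega)$ is the limiting subdifferential of the indicator function of $\Omega$.

We need two rules valid in Asplund spaces, and hence in reflexive ones [13, Theorem 2.33 and Subsection 3.2.1]:
$$\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x),\qquad\partial(\phi\circ f_1)(x)\subset\bigcup_{\lambda\in\partial\phi(f_1(x))}\partial(\lambda f_1)(x). \tag{5.4}$$
Here $f_1$ and $\phi:\mathbb R\to\mathbb R$ are Lipschitzian, and $f_2$ is lower semicontinuous.

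**Theorem 5.2 (normal conditions for almost all right-hand sides).** *Assume* (H1)–(H3), *let $X$ be separable and reflexive, and let $r\le1$. For almost every $c$ and every intermediate local minimizer $\bar x$ of $(P_c)$, there are numbers $\lambda_1,\dots,\lambda_{m+r}$ and an absolutely continuous arc $p:T\to X^*$ satisfying:*

*—the sign and complementary slackness conditions*
$$\lambda_i\ge0,\qquad\lambda_i\big(\varphi_i(\bar x(b))-c_i\big)=0,\qquad i=1,\dots,m; \tag{5.5}$$

*—the extended Euler-Lagrange inclusion, for a.e. $t$,*
$$\dot p(t)\in\operatorname{clco}\Big\{u\ \Big|\ (u,p(t))\in\partial\vartheta(\bar x(t),\dot{\bar x}(t))+N\big((\bar x(t),\dot{\bar x}(t));\operatorname{gph}F\big)\Big\}; \tag{5.6}$$

*—the maximum condition, for a.e. $t$,*
$$\langle p(t),\dot{\bar x}(t)\rangle-\vartheta(\bar x(t),\dot{\bar x}(t))=\max_{v\in F(\bar x(t))}\big\{\langle p(t),v\rangle-\vartheta(\bar x(t),v)\big\}; \tag{5.7}$$

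*—the transversality inclusion*
$$-p(b)\in\partial\varphi_0(\bar x(b))+\sum_{i=1}^{m+r}\partial(\lambda_i\varphi_i)(\bar x(b)). \tag{5.8}$$

**Proof.** Take $M$, $x_k$, and $\varepsilon_k$ from Lemma 5.1. Write
$$P[x]:=J[x]+M\nu_c(x)=\omega(x(b))+\int_a^b\vartheta(x,\dot x)\,dt,$$
where $\omega$ is Lipschitzian and independent of $k$. We adapt Clarke's decoupling method [6]; see also [21].

*Step 1: decoupling.* Choose an equivalent norm $|\cdot|$ on $X$ whose square is of class $C^1$, which is possible because $X^*$ is separable. Let $\mathcal Z$ be the set of triples $\zeta=(y,v,z)\in L^1\times L^1\times X$ with $v(t)\in F(y(t))$ a.e. It is complete in the metric $D$ given by the sum norm. Put
$$I(\zeta):=\omega(z)+\int_a^b\vartheta(y,v)\,dt,\qquad\Pi(\zeta):=\int_a^b|y-x_v|^2dt+|z-x_v(b)|^2.$$
The functional $I$ is Lipschitzian, and $\Pi:\mathcal Z\to[0,\infty]$ is lower semicontinuous.

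Fix $k$. Choose $\rho_k\in(0,\varepsilon_k)$ so that the minimum in Lemma 5.1 holds on the ball of radius $2\rho_k$ about $x_k$. Put $\zeta_k^0:=(x_k,\dot x_k,x_k(b))$. We claim that the infimum of
$$I+\varepsilon_kD(\cdot,\zeta_k^0)+n\Pi$$
over the closed ball of radius $\rho_k$ about $\zeta^0_k$ tends, as $n\to\infty$, to its value $P[x_k]$ at the center.

Indeed, a triple in this ball with value at most $P[x_k]$ has $\Pi=O(1/n)$. Since $\operatorname{dist}(v;F(x_v))\le\ell\|y-x_v\|$ pointwise, Lemma 2.3(i) gives $x\in\mathcal X$ with $(x,\dot x,x(b))$ within $O(n^{-1/2})$ of the triple. For large $n$, the minimality of $x_k$ then bounds the value below by $P[x_k]-O(n^{-1/2})$. This proves the claim.

For a sufficiently large $n=n_k$, Ekeland's principle and the triangle inequality now give an interior point $\zeta_k=(y_k,v_k,z_k)$ of the ball, with $\Pi(\zeta_k)<\infty$, that locally minimizes
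$$I+n_k\Pi+2\varepsilon_kD(\cdot,\zeta_k). \tag{5.9}$$
Note that $\zeta_k\to(\bar x,\dot{\bar x},\bar x(b))$ in $\mathcal Z$.

*Step 2: approximate conditions.* Put $q_k:=n_k|\cdot|^2$ and
$$p_k(t):=\nabla q_k\big(z_k-x_{v_k}(b)\big)+\int_t^b\nabla q_k\big(y_k(s)-x_{v_k}(s)\big)\,ds.$$
Varying $z$ in (5.9) shows that $-p_k(b)$ is a $2\varepsilon_k$-subgradient of $\omega$ at $z_k$. In particular, $\{p_k(b)\}$ is bounded.

Let $t\in(a,b)$ be a Lebesgue point of $y_k$, $v_k$, and $q_k(y_k-x_{v_k})$, with $v_k(t)\in F(y_k(t))$. Replace $(y_k,v_k)$ on $[t,t+h]$ by a constant pair $(y,v)\in\operatorname{gph}F$. After time $t+h$, this shifts $x_{v_k}$ by the constant vector $h(v-v_k(t))+o(h)$. Divide the change in (5.9) by $h$ and let $h\downarrow0$. Dominated convergence applies because $\nabla q_k$ has linear growth. We find that $(y_k(t),v_k(t))$ minimizes over $(y,v)\in\operatorname{gph}F$ the function
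$$\vartheta(y,v)+q_k\big(y-x_{v_k}(t)\big)-\langle p_k(t),v\rangle+2\varepsilon_k\big(\|y-y_k(t)\|+\|v-v_k(t)\|\big). \tag{5.10}$$
Consequently $(\dot p_k(t),p_k(t))$ is a $2\varepsilon_k$-subgradient of $\vartheta_F$ at $(y_k(t),v_k(t))$ for a.e. $t$.

Test this subgradient on points $(y,v)\in\operatorname{gph}F$ with $\|v-v_k(t)\|\le\ell\|y-y_k(t)\|$. By (H1), such a $v$ exists for every $y$. We obtain
$$\|\dot p_k(t)\|\le\ell\|p_k(t)\|+C$$
with $C$ independent of $k$. By Gronwall's lemma, $p_k$ and $\dot p_k$ are uniformly bounded.

*Step 3: passage to the limit.* Along a subsequence, $(y_k,v_k)\to(\bar x,\dot{\bar x})$ a.e., $p_k(b)$ converges weakly, and $\dot p_k$ converges weakly in $L^2(T;X^*)$. Thus there is an absolutely continuous arc $p$ such that $p_k(t)\to p(t)$ weakly for all $t$ and $\dot p_k\to\dot p$ weakly in $L^2$.

We have $-p(b)\in\partial\omega(\bar x(b))$, and (5.4) gives (5.5) and (5.8). For (5.7), take any point of $F(\bar x(t))$ and approximate it in norm by points of $F(y_k(t))$. Insert these in (5.10) with $y=y_k(t)$, and pass to the limit.

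Finally, let $C(t)$ be the set of weak subsequential limits of $\{\dot p_k(t)\}$. For a.e. $t$, each $u\in C(t)$ satisfies $(u,p(t))\in\partial\vartheta_F(\bar x(t),\dot{\bar x}(t))$. By Mazur's theorem, suitable convex combinations of the tails of $\{\dot p_k\}$ converge to $\dot p$ almost everywhere. Hence, for a.e. $t$ and all $\xi\in X$,
$$\langle\dot p(t),\xi\rangle\le\limsup_k\langle\dot p_k(t),\xi\rangle=\max_{u\in C(t)}\langle u,\xi\rangle.$$
Separation gives $\dot p(t)\in\operatorname{clco}C(t)$, and the sum rule in (5.4) yields (5.6). $\triangle$

For $r\le1$ and almost every $c$, Theorem 5.2 gives a nonzero cost multiplier. It also dispenses with the normal compactness, coderivative normality, and weak closedness assumptions on $F$ in [14, Theorem 7.1]. That theorem, in contrast, concerns every $c$ and every $r$.

The restriction $r\le1$ is again exact. In the example of Theorem 4.2 with $c\in Q\setminus\Gamma$, every minimizer uses $u=0$ a.e. on $\{\alpha>0\}$. Averaging the inequalities given by (5.7) for $u=1$ and $u=-1$ would yield $-\alpha(t)\ge0$ on this set. Thus, for almost every $c$ in the cube, minimizers exist and none of them satisfies the normal maximum condition.
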